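\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sys}{\textsc{Lewis}}
\newcommand{\cA}{\mathcal{A}}

\title{The Price of Guaranteed Recourse for Black-Box Algorithms\\ Under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person rejected by an algorithm wants actions that will reverse the decision. Data and a causal diagram do not determine whether a given action will work, so existing methods either restrict the structural equations or bound the chance of success. We show that a person who observes the effect of each action before choosing the next can succeed with certainty, and we determine the worst-case cost, up to a factor $O(\log n)$, for every time-ordered causal diagram on $n$ actionable attributes. The answer is read from the elimination forest of the confounding edges. Give each node its own cost plus the Euclidean norm of the values of its children. At a constant acceptance rate, the price of recourse is the Euclidean norm of the values of the roots. Our policy uses only the diagram, the observational distribution and queries to the algorithm. It needs neither monotonicity nor identifiable causal effects. The lower bounds hold even for policies that know the structural equations. The main tool is an online transport--entropy inequality for nested families of coordinates. We also determine the value of feedback. Without confounding, recourse in $R$ rounds takes $\Theta(n/R+\sqrt n)$ actions in the worst case, so a single recommendation can require changing a constant fraction of all attributes.
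\end{abstract}

\section{Introduction}

An explanation of an adverse decision is most useful when it tells the person affected how to obtain a better one. Such advice is called \emph{recourse}~\cite{wachter,ustun}. Acting on one attribute changes others, so recourse is a causal problem~\cite{karimi21}.

Galhotra, Pradhan and Salimi~\cite{lewis} posed this problem under partial knowledge. Their system, \sys, is given historical data, a causal diagram and a black-box algorithm, but no structural equations. It seeks a cheap intervention with a high \emph{sufficiency score}, which is the probability that the intervention reverses a rejection. They bound this score in general, and identify it under monotonicity and a backdoor condition. Some such restriction is needed. The outcome of a fixed recommendation cannot in general be guaranteed without the structural equations~\cite{karimi20}, and later work has accordingly developed bounds~\cite{vk,zhou} or added modeling assumptions~\cite{plecko}.

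A basic question remains. \emph{Given only the data and the diagram, how much must a person pay to be sure of a positive decision?} Setting every attribute to the values of an accepted individual always works. We ask when one can pay much less. The answer depends on whether the person can react to what happens.

\begin{example}\label{ex:intro}
Let $V_1$ be a fair bit that records whether an applicant has a bank account. The other attributes are account checks $V_j=V_1\wedge U_j$, where the $U_j$ are independent and equal $1$ with probability $2^{-1/(n-1)}$. A loan is granted if all attributes equal $1$. The record of an applicant without an account says nothing about the $U_j$. A recommendation that leaves $k$ checks alone therefore succeeds with probability at most $2^{-k/(n-1)}$, and a sufficiency score of $0.9$ requires acting on over $84\%$ of the checks. Suppose instead that the applicant opens an account and then repairs the checks that fail. This always succeeds, and takes at most $1+\ln 2$ actions on average.
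\end{example}

This example is monotone and has no hidden confounders. With confounding, a repair can send later attributes into regimes about which the data say nothing. We show how to avoid depending on those regimes, and that the cost of doing so is nearly unavoidable.

\medskip\noindent{\bf Our contributions.}
\begin{enumerate}[leftmargin=*]
\item We define the \textbf{price of a causal diagram}, an explicit function of its confounding edges, its time order, the action costs and the acceptance rate (Section~\ref{sec:price}).
\item We construct a policy with \textbf{sufficiency score one for every rejected individual}. Its expected cost is $O(\log n)$ times the price, in every causal model compatible with the data. It can be run with a number of queries polynomial in $n$, the domain sizes and the inverse acceptance rate (Section~\ref{sec:alg}).
\item To analyze it, we prove an \textbf{online transport--entropy inequality for nested sets} (Proposition~\ref{prop:tree}). The closest earlier inequalities treat a single set or disjoint sets~\cite{bz,efron}. They give no saving when the confounding edges connect all attributes.
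\item We prove a \textbf{lower bound for every diagram}, within a constant factor of its price (Section~\ref{sec:lower}). This bound lets the hidden circumstances of the individual change after the decision. Under an ancestry condition on the diagram, it holds even if they stay fixed and actions can be tried and undone in any order.
\item We establish a \textbf{tight trade-off between rounds and actions} (Section~\ref{sec:rounds}). Its one-round case is a limit on every method that issues a single recommendation.
\end{enumerate}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\mb v_{<j}=(v_1,\dots,v_{j-1})$, $x_+=\max(x,0)$ and $w(T)=\sum_{i\in T}w_i$. All domains are finite. Relative entropy, denoted $\KL$, uses natural logarithms. The notation $q\ll p$ means that the support of $q$ lies in that of $p$. Table~\ref{tab} lists the main symbols.

\begin{table}[h]
\centering\small
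\begin{tabular}{|l|l|}\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$\mb V$, $\mb Y$ & the record before and after recourse\\
$o$, $o'$ & positive and negative decisions\\
$p_j(\cdot\mid\mb y_{<j})$ & observational law of $V_j$ given $\mb V_{<j}=\mb y_{<j}$\\
$c_j$ & cost of acting on attribute $j$\\
$T_j$ & subtree of the confounding forest rooted at $j$\\
$\rho$, $\kappa$ & lower bound on the acceptance rate, and $\ln(1/\rho)$\\
$h$ & $1+\log_2 n$\\\hline
\end{tabular}
\caption{Main symbols.}\label{tab}
\end{table}

\noindent{\bf Probabilistic causal models.} The attributes $V_1,\dots,V_n$ are numbered in the order in which they take their values. A model~\cite{pearl} has mutually independent exogenous variables $\mb U$, also called the \emph{noise}, and structural equations $V_j=F_j(\mb V_{<j},\mb U)$. A diagram $G$ on $[n]$ has directed edges $i\to j$, with $i<j$, and \emph{confounding edges} $i\leftrightarrow j$. A model is \emph{compatible} with $G$ if $F_j$ uses $V_i$ only when $i\to j$, and distinct equations $F_i,F_j$ use a common exogenous variable only when $i\leftrightarrow j$. We regard the order as part of the diagram.

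\medskip\noindent{\bf Interventions and natural values.} An intervention replaces the equations of some attributes by constants. Acting on attribute $j$ costs $c_j>0$. If the earlier attributes have values $\mb y_{<j}$, the \emph{natural value} of attribute $j$ is $F_j(\mb y_{<j},\mb U)$. This is the value it takes if left alone.

\medskip\noindent{\bf Decisions and data.} The algorithm is an arbitrary function $f$ from records to $\{o,o'\}$. Its acceptance rate is $\Pr(o)=\Pr(f(\mb V)=o)$. As in identification theory, we take the observational distribution $\Pr(\mb v)$ as known. We abbreviate $p_j(\cdot\mid \mb y_{<j})$ to $p_j$ when the prefix is clear.

\section{Guaranteed Recourse Using Sequential Interventions}

This section defines recourse policies (Section~\ref{sec:policies}) and states the main theorem (Section~\ref{sec:price}).

\subsection{Recourse Policies}\label{sec:policies}

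An individual is rejected on a record generated by noise $\mb U^\circ$. Recourse then takes place under noise $\mb U$ with the same distribution. We call the noise \emph{persistent} if $\mb U=\mb U^\circ$, which is the counterfactual semantics of~\cite{lewis}. Following~\cite{plecko}, we also allow it to change. We call it \emph{redrawn} if $\mb U$ is independent of $\mb U^\circ$. The observational data do not reveal the joint law of the two.

\begin{definition}[Policies]
A \emph{sequential policy} sees the rejected record and then visits the attributes in order. At step $j$ it sees the natural value $F_j(\mb Y_{<j},\mb U)$. It either lets this value stand as $Y_j$, or pays $c_j$ and chooses $Y_j$.

For persistent noise, an \emph{unrestricted policy} proceeds in rounds. In each round it sees the whole current record and changes the current intervention in any way. It pays $c_j$ whenever it imposes a value on attribute $j$ or changes that value. Releasing an attribute is free. Its record when it stops is $\mb Y$.

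Policies may be randomized. The \emph{sufficiency} of a policy is $\Pr(f(\mb Y)=o\mid f(\mb V)=o')$. The policy is \emph{guaranteed} if its sufficiency is one. Its \emph{cost} is its expected payment given $f(\mb V)=o'$.
\end{definition}

A guaranteed policy succeeds with probability one at every rejected record of positive probability. With persistent noise, a sequential policy is a special unrestricted policy. Its final record is the potential outcome of an ordinary intervention, which it has found one action at a time.

\subsection{The Price of a Diagram}\label{sec:price}

Let $T_j$ be the connected component of $j$ in the graph formed by the confounding edges within $[j]$. The set $T_j\setminus\{j\}$ is a disjoint union of components of the corresponding graph on $[j-1]$. Each of these equals $T_a$, where $a$ is its largest element. We call these elements $a$ the \emph{children} of $j$. This defines the \emph{confounding forest}, in which $T_j$ is the subtree rooted at $j$. It is the elimination forest of sparse matrix theory~\cite{liu}.

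\begin{definition}[Price]
For $\kappa>0$, the \emph{price} of $G$ is
\begin{equation}\label{eq:gamma}
\Gamma(\kappa)=\max\Big\{\sum_{j=1}^n c_j\min\big(1,\sqrt{w(T_j)}\big)\ :\ w\in[0,\infty)^n,\ w([n])\le\kappa\Big\}.
\end{equation}
We also define
\begin{equation}\label{eq:sigma}
\sigma_j=c_j+\Big(\sum_{a\text{ child of }j}\sigma_a^2\Big)^{1/2},
\qquad
\sigma=\Big(\sum_{j\text{ root}}\sigma_j^2\Big)^{1/2}.
\end{equation}
\end{definition}

\begin{prop}\label{prop:basic}
We have $\Gamma(\kappa)\le\sigma\sqrt\kappa$, with equality for $\kappa\le1$, and $\Gamma(\kappa)\le\Gamma(t\kappa)\le\sqrt t\,\Gamma(\kappa)$ for $t\ge1$. If all costs are one and the longest root-to-leaf path has $d$ nodes, then $\max(\sqrt n,d)\le\sigma\le\sqrt{nd}$.
\end{prop}
\begin{proof}
By induction and Cauchy--Schwarz, the maximum of $\sum_{i\in T_j}c_i\sqrt{w(T_i)}$ subject to $w(T_j)=x$ is $\sigma_j\sqrt x$. If $j$ is not a leaf, it is attained by dividing $x$ among the children in proportion to $\sigma_a^2$. Applying the same step to the roots shows that \eqref{eq:gamma} without truncation equals $\sigma\sqrt\kappa$. The truncation is inactive when $\kappa\le1$. Rescaling $w$ gives the second claim. For unit costs, \eqref{eq:sigma} gives $\sigma_j^2\ge1+\sum_a\sigma_a^2$ and $\sigma_j\ge1+\sigma_a$ for each child $a$, which prove the lower bounds. Finally, if $w([n])\le1$, then $\sum_j\sqrt{w(T_j)}\le(n\sum_jw(T_j))^{1/2}\le\sqrt{nd}$.
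\end{proof}

Fix $0<\rho\le1/2$, and put $\kappa=\ln(1/\rho)$ and $h=1+\log_2n$. An \emph{instance} is a model compatible with $G$ together with an algorithm satisfying $\rho\le\Pr(o)\le1/2$.

\begin{theorem}\label{thm:main}
The following hold for every diagram $G$ and all positive costs.
\begin{enumerate}[label=(\alph*)]
\item Every instance has a guaranteed sequential policy of cost at most $38\,h\,\Gamma(\kappa)$. The policy depends only on $G$, $\Pr(\mb v)$ and $f$. The guarantee and the bound hold for every joint law of $\mb U^\circ$ and $\mb U$.
\item With redrawn noise, there is an instance in which every guaranteed sequential policy costs at least $2^{-16}\,\Gamma(\kappa)$.
\item Suppose that, for every $j$, each member of $T_j\setminus\{j\}$ has a directed path to $j$ in $G$. With persistent noise, there is an instance in which every guaranteed unrestricted policy costs at least $2^{-16}\,\Gamma(\kappa)$.
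\end{enumerate}
In (b) and (c), the policy may know the structural equations and the law of the noise.
\end{theorem}

The condition in (c) holds, for instance, whenever $G$ contains the path $1\to2\to\dots\to n$. It therefore covers every confounding structure when no forward influence has been ruled out. In (a), the restriction $\Pr(o)\le1/2$ is used only to pass from the population to the rejected individuals. We have not optimized the constants.

\begin{example}\label{ex:star}
Take unit costs and constant $\rho$, and allow all forward edges. Without confounding, $\sigma=\sqrt n$. Now suppose that one attribute, the hub, shares a separate hidden cause with each of the others. If the hub comes last, the forest is a star and $\sigma=1+\sqrt{n-1}$. The effect of another attribute on the hub is not identifiable, yet $O(\sqrt n\log n)$ actions on average guarantee recourse. If the hub comes first, the forest is a path and $\sigma=n$. In the worst case, no guaranteed policy then saves more than a constant factor over setting every attribute.
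\end{example}

\section{Properties and Algorithms}\label{sec:alg}

We first reduce recourse to the problem of editing a random sequence (Section~\ref{sec:reduce}). We then build a device that leaves a set of steps unedited about half of the time (Section~\ref{sec:gate}). Nesting these devices proves Theorem~\ref{thm:main}(a) (Section~\ref{sec:nest}). Section~\ref{sec:compute} implements the policy with black-box queries.

\subsection{Reducing Recourse to Editing}\label{sec:reduce}

In the \emph{editing problem}, step $j$ supplies a \emph{proposal} $X_j$ whose law, given the entire past, is $p_j(\cdot\mid\mb Y_{<j})$. A randomized \emph{editing rule} then chooses $Y_j$ in the support of that law. Step $j$ is an \emph{edit} if $Y_j\ne X_j$. This problem involves only the observational distribution. The next proof adapts the c-component factorization of Tian and Pearl~\cite{tian}.

\begin{prop}\label{prop:reduce}
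Every editing rule can be run as a sequential policy that acts on attribute $j$ only if there is an edit in $T_j$. In every model compatible with $G$ and $\Pr(\mb v)$, the sequences $(\mb X,\mb Y)$ have the same joint law as in the editing problem.
\end{prop}
\begin{proof}
If there has been no edit in $T_j\setminus\{j\}$, the policy takes the natural value as $X_j$. Otherwise it ignores the natural value and draws $X_j$ from $p_j$ itself. It obtains $Y_j$ from the rule, and imposes this value if $T_j$ contains an edit. If $T_j$ contains none, $Y_j$ is already the natural value.

We must show that each natural value used as a proposal has law $p_j$. Fix a history of proposals, outputs $\mb y_{<j}$ and coins, with no edit in $T_j\setminus\{j\}$. For $i\in T_j\setminus\{j\}$ we have $T_i\subseteq T_j\setminus\{j\}$, so $y_i$ was a natural value. The history is thus an event $E\cap E'$, where
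\[
E=\{F_i(\mb y_{<i},\mb U)=y_i\text{ for all }i\in T_j\setminus\{j\}\},
\]
and $E'$ concerns only the coins and the exogenous variables used by $[j]\setminus T_j$. No confounding edge joins $T_j$ to $[j]\setminus T_j$. Hence $E'$ is independent of the exogenous variables used by $T_j$. It follows that the law of $F_j(\mb y_{<j},\mb U)$ given the history is its law given $E$.

The observational event $\{\mb V_{<j}=\mb y_{<j}\}$ has positive probability, because the rule stays within the supports. It decomposes in the same way, with the same $E$. So the law given $E$ is $p_j(\cdot\mid\mb y_{<j})$.
\end{proof}

It remains to produce $\mb Y$ with law $\Pr(\cdot\mid o)$ while rarely editing each set $T_j$. The difficulty is that these sets are nested, and that disjoint subtrees can be interleaved in time.

\subsection{Gates}\label{sec:gate}

Let $\psi(x)=x^2/(1+|x|)$. This function is even and convex, and $\psi(tx)\le t^2\psi(x)$ for $t\ge1$. For distributions $q\ll p$ with ratio $\ell=q/p$, define the \emph{energy}
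\[
\Psi(q,p)=\E\,\psi\big(\ell(X)-\ell(X')\big),\qquad X,X'\text{ independent with law }p.
\]
It satisfies
\begin{equation}\label{eq:energy}
\E\,\psi(\ell(X)-1)\ \le\ \Psi(q,p)\ \le\ 4\,\E\,\psi(\ell(X)-1)\ \le\ 8\,\KL(q\|p).
\end{equation}
The first inequality is Jensen's. The second follows from $\psi(x-y)\le\frac12\psi(2x)+\frac12\psi(2y)\le2\psi(x)+2\psi(y)$. The third follows from $\ell\ln\ell-\ell+1\ge\psi(\ell-1)/2$, which holds by Taylor's theorem. Also $\Psi\le2$, since $\psi(x)\le|x|$.

A \emph{gate} answers requests for samples. It is either \emph{closed} or \emph{open}, and once open it stays open. It also stores a number $\gamma\in(0,1/2]$. When started, it sets $\gamma=1/2$ and opens with probability $1/2$. A request is a pair $q\ll p$, accompanied by a proposal $X$ with law $p$ given the entire past. Put
\[
\ell=q/p,\qquad D=\sum_x\big(q(x)-\gamma p(x)\big)_+\in[1-\gamma,1],\qquad r=(q-\gamma p)_+/D .
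\]
The gate proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item If it is open, it draws its answer $Y$ from $r$, without looking at $X$.
\item If it is closed, it answers $Y=X$ with probability $\min(1,\ell(X)/\gamma)$. Otherwise it \emph{rejects} the proposal, draws $Y$ from $r$, and opens.
\item It computes $\hat\gamma=\min(1,\gamma/\ell(Y))$ and $\gamma'=\min(1/2,\hat\gamma)$. If it is still closed, it opens with probability $1-\gamma'/\hat\gamma$. It then replaces $\gamma$ by $\gamma'$.
\end{enumerate}

A \emph{client} is any randomized process that may start the gate and then send it up to $n$ requests, chosen adaptively. The client sees the answers. It does not see the gate's coins, its open or closed state, or the proposals accompanying the requests. Its view determines $\gamma$.

\begin{prop}\label{prop:gate}
For every client, the following hold.
\begin{enumerate}[label=(\roman*)]
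\item Given the client's view, a started gate is closed with probability $\gamma$, and the answer to a request has law $q$.
\item Given the client's view at a request, the probability of rejection is at most $\Psi(q,p)$, and the expectation of $\mb 1\{\text{open at the request}\}\,\Psi(r,p)$ is at most $2\Psi(q,p)$.
\item Let $m$ be the probability that the gate is started, and $\mathcal E$ the expected total energy of its requests. The gate opens with probability at most $m/2+\sqrt{m\mathcal E/2}$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) We use induction on the requests. The client's own moves give no information about the state. The gate is closed and keeps the proposal $x$ with probability $\min(\gamma p(x),q(x))$. These probabilities sum to $1-D$, and otherwise the answer is drawn from $r$. The answer is therefore $x$ with probability
\[
\min(\gamma p(x),q(x))+(q(x)-\gamma p(x))_+=q(x).
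\]
By Bayes' rule, the gate is closed with probability $\hat\gamma$ before step 3, and hence with probability $\gamma'$ after it.

(ii) The probability of rejection is $\E(\gamma-\ell(X))_+$. For $x\in[1/2,1]$ we have $x-1/2\le x^2/(1+x)$. Taking $x=1-\ell$ shows that $(\gamma-\ell)_+\le\psi(\ell-1)$, so \eqref{eq:energy} gives the first claim. Next, $r/p=(\ell-\gamma)_+/D$ is a $(1/D)$-Lipschitz function of $\ell$. Thus $\Psi(r,p)\le\Psi(q,p)/D^2$. The gate is open with probability $1-\gamma$, and $(1-\gamma)/D^2\le1/(1-\gamma)\le2$.

(iii) Put $a=2\gamma$ and $\delta=1-a$. Initially $\delta=0$, and after a request its value is $\delta'=(1-a/\ell(Y))_+$. By (i), the conditional expectation of $\delta'^2$ is $\E H(\ell(X))$, where $H(\ell)=(\ell-a)_+^2/\ell$ and $H(0)=0$. We claim that
\begin{equation}\label{eq:tangent}
H(\ell)-\delta^2-(1-a^2)(\ell-1)\le2\psi(\ell-1)\qquad\text{for all }\ell\ge0.
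\end{equation}
For $\ell\ge a$, the left side equals $a^2(\ell-1)^2/\ell$. This is at most $\psi(\ell-1)$ if $\ell\ge1$, and at most $(1-\ell)^2$ if $\ell\le1$. For $\ell<a$, the left side is at most $2\delta(1-\ell)-\delta^2\le(1-\ell)^2$. Since $(1-\ell)^2\le2\psi(\ell-1)$ on $[0,1]$, this proves \eqref{eq:tangent}.

Because $\E\ell(X)=1$, each request raises $\delta^2$ by at most $2\Psi(q,p)$ in conditional expectation. Let $\delta_*$ be the final value of $\delta$, taken to be zero if the gate never starts. Then $\E\delta_*^2\le2\mathcal E$, and Cauchy--Schwarz gives $\E\delta_*\le\sqrt{2m\mathcal E}$. By (i), the gate ends open with probability $m/2+\E\delta_*/2$.
\end{proof}

A gate thus roughly halves the probability that any work is needed, and at most doubles the expected energy that it passes on. The exact factor $2$ matters: a larger constant would compound over the levels of the next construction.

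\subsection{Constructing the Policy}\label{sec:nest}

A \emph{sampler} generates $\mb Y$ in $n$ steps. At step $j$ it chooses a distribution $q_j\ll p_j(\cdot\mid\mb Y_{<j})$, using $\mb Y_{<j}$ and possibly private randomness, and draws $Y_j$ from it. Write $e_j=\E\,\Psi(q_j,p_j)$.

\begin{prop}[Online transport for nested sets]\label{prop:tree}
Take any sampler and any weights $w_j\ge\max(e_j,1/n)$. There is an editing rule whose output has the same law as the sampler's and which satisfies, for all $j$,
\begin{equation}\label{eq:tree}
\Pr(\text{there is an edit in }T_j)\le6h\sqrt{w(T_j)}.
\end{equation}
\end{prop}
\begin{proof}
\emph{Construction.} For $k\ge1$, the \emph{cells of level $k$} are the maximal sets among the subtrees $T_j$ with $w(T_j)\le4^{-k}/h^2$. Cells of one level are disjoint. Each cell of level $k+1$ lies in a unique cell of level $k$, which it may equal. Since every weight is at least $1/n$, only levels $k\le h/2$ occur.

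Give each cell of each level its own gate. The gates of level $1$ start at the beginning. When a gate opens, the gates of the next level inside its cell start.

At step $j$, the sampler sends $(q_j,p_j)$ to the level-$1$ gate whose cell contains $j$, and uses the answer as $Y_j$. A gate that is open when a request arrives likewise sends $(r,p_j)$ to the next-level gate whose cell contains $j$, and uses the answer as its draw in step 1. Whenever the required gate does not exist, the draw is made directly. Draws that follow a rejection are always made directly. The proposal $X_j$ is read only by the closed gate, if any, at which the request stops.

\emph{Correctness.} Insert the gates one at a time, in order of level. Each insertion replaces some direct draws by answers of the new gate. The process built so far does not read the proposals at those steps, so it is a client of the new gate. By Proposition~\ref{prop:gate}(i), the insertion leaves the joint law of all variables used by that process unchanged. Hence $\mb Y$ has the required law. For the same reason, the bounds of Proposition~\ref{prop:gate}(ii) and (iii), taken in expectation, remain valid for each gate after all later insertions.

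\emph{Opening probabilities.} By (ii) and induction on $k$, the request reaching level $k$ at step $i$ has expected energy at most $2^{k-1}w_i$. Here we count zero if no request arrives. A gate of level $k$ therefore has
\[
\mathcal E\le2^{k-1}\cdot4^{-k}/h^2=2^{-k-1}/h^2 .
\]
Fix a nested chain of cells. Let $m_k$ be the probability that its level-$k$ gate opens, let $m_0=1$, and put $z_k=2^km_k$. This gate starts with probability $m_{k-1}$. By (iii),
\[
z_k\le z_{k-1}+\frac1h\sqrt{\frac{z_{k-1}}2}\le\Big(\sqrt{z_{k-1}}+\frac1{2h}\Big)^2 .
\]
Thus $\sqrt{z_k}\le1+k/(2h)\le5/4$, and $m_k\le2\cdot2^{-k}$.

\emph{Edits.} Fix $j$, and let $k$ be the largest integer with $w(T_j)\le4^{-k}/h^2$. Then $2^{-k}<2h\sqrt{w(T_j)}$. If $k\le0$, the right side of \eqref{eq:tree} exceeds one. Otherwise $T_j$ lies in one cell of each level $1,\dots,k$. An edit in $T_j$ requires either that the level-$k$ gate opens, or that one of these $k$ gates rejects at a step in $T_j$. By (ii), the latter event has probability at most
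\[
\sum_{l=1}^k2^{l-1}w(T_j)\le2^k\cdot4^{-k}=2^{-k}.
\]
The total probability is at most $3\cdot2^{-k}\le6h\sqrt{w(T_j)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the sampler $q_j(x\mid\mb y_{<j})=\Pr(V_j=x\mid\mb V_{<j}=\mb y_{<j},o)$. Its output has law $\Pr(\cdot\mid o)$. By \eqref{eq:energy} and the chain rule for relative entropy,
\[
\sum_je_j\le8\,\KL\big(\Pr(\cdot\mid o)\,\|\,\Pr\big)=8\ln\frac1{\Pr(o)}\le8\kappa .
\]
Take $w_j=e_j+1/n$, so that $w([n])\le8\kappa+1\le10\kappa$. Apply Propositions~\ref{prop:tree} and~\ref{prop:reduce}. The resulting policy does not consult the old record. If it is run on the whole population, then $f(\mb Y)=o$ with probability one, and the expected payment is at most
\[
\sum_jc_j\min\big(1,6h\sqrt{w(T_j)}\big)\le6h\,\Gamma(10\kappa)\le19h\,\Gamma(\kappa).
\]
Rejection has probability at least $1/2$. Conditioning on it preserves probability-one events and at most doubles the expected payment.
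\end{proof}

\begin{remark}
Only the cost depends on the causal assumptions. Set $\ell(x)=0$ whenever $q(x)=0$. Every answer of a gate then lies in the support of $q$, whatever the proposal is. So the policy reaches an accepted record even if it was computed from a wrong diagram or a wrong distribution.
\end{remark}

\subsection{Computing Recourse with Black-Box Queries}\label{sec:compute}

\begin{prop}
Suppose the distributions $p_j$ can be evaluated and sampled, and let $N=\sum_j|Dom(V_j)|$. A guaranteed sequential policy of cost $O(h\,\Gamma(\kappa))$ can be run with at most $nN/\rho$ expected queries to $f$, averaged over the population, after preprocessing that uses $O(n^3Nh/\rho)$ expected queries.
\end{prop}
\begin{proof}
At step $j$, complete $\mb Y_{<j}$ repeatedly from the observational distribution until $N$ completions have been accepted by $f$. Let $\tilde q_j$ be the empirical law of their $j$th entries, and use it as the sampler's choice. Given the prefix, $\E\tilde q_j=q_j$. Hence $\mb Y$ still has law $\Pr(\cdot\mid o)$. The expected number of queries at this step is $N\sum\Pr(\mb y_{<j}\mid o)/\Pr(o\mid\mb y_{<j})\le N/\rho$, where the sum is over prefixes possible given $o$. Moreover, given the prefix,
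\[
\E\,\KL(\tilde q_j\|p_j)=\KL(q_j\|p_j)+\E\,\KL(\tilde q_j\|q_j)\le\KL(q_j\|p_j)+|Dom(V_j)|/N,
\]
because relative entropy is at most the $\chi^2$ divergence. The energies of this sampler thus satisfy $\sum_je_j\le8(\kappa+1)$.

To choose the weights, simulate the sampler $\lceil2n^2\ln(2n^2)\rceil$ times, and let $\hat e_j$ be the average energy at step $j$. Since $0\le\Psi\le2$, Hoeffding's inequality shows that all estimates are within $1/n$ of the $e_j$, except with probability $1/n$. In that case the weights $w_j=\hat e_j+1/n$ satisfy the hypothesis of Proposition~\ref{prop:tree} and sum to at most $8\kappa+10=O(\kappa)$. The law of $\mb Y$ is correct for any positive weights. So the exceptional event affects only the cost, to which it adds at most $c([n])/n\le\max_jc_j=O(\Gamma(\kappa))$.
\end{proof}

\section{Optimality}

We now answer two questions. \textbf{Q1:} Can a different policy, or knowledge of the structural equations, beat the price of the diagram? \textbf{Q2:} How much feedback does cheap recourse require?

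\subsection{A Lower Bound for Every Diagram}\label{sec:lower}

For sign vectors $\xi,s\in\{-1,1\}^n$, let
\[
d(\xi,s)=\sum_jc_j\,\mb 1\{\xi\text{ and }s\text{ differ somewhere in }T_j\},
\qquad d(\xi,\cA)=\min_{s\in\cA}d(\xi,s).
\]
We first find a large set that is far from a typical vector. We then build a model in which recourse must pay this distance.

\begin{prop}\label{prop:far}
For uniform $\xi$, there is a set $\cA$ with $\rho\le\Pr(\xi\in\cA)\le1/2$ and $\E\,d(\xi,\cA)\ge2^{-15}\,\Gamma(\kappa)$.
\end{prop}
\begin{proof}
Given weights $w\ge0$, put $a_i=\min(1,\sqrt{w_i})$ and $A_j=(\sum_{i\in T_j}a_i^2)^{1/2}$. Let $b_j=\min(1,A_j)$, which equals $\min(1,\sqrt{w(T_j)})$. Define
\[
g_j(\xi)=\sin\Big(\frac{\sum_{i\in T_j}a_i\xi_i}{\max(A_j,A_j^2)}\Big),\qquad S=\sum_jc_jg_j,
\]
with $g_j=0$ if $A_j=0$. The function $S$ is odd, and $|S(\xi)-S(s)|\le2d(\xi,s)$. Under any product law its standard deviation is at most $\sigma$. Indeed, the sums over different child subtrees are independent and $|g_j|\le1$, so this follows by induction from \eqref{eq:sigma}.

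Let $\mu$ be the product law with $\E_\mu\xi_i=a_i/2$. Fix $j$ with $A_j>0$, and put $\theta_i=a_i/\max(A_j,A_j^2)$ for $i\in T_j$. Then $\sum\theta_i^2\le1$ and $\sum a_i\theta_i=b_j$. The mean $\E_\mu g_j$ is the imaginary part of
\[
\prod_{i\in T_j}\Big(\cos\theta_i+\sqrt{-1}\,\frac{a_i}2\sin\theta_i\Big).
\]
This product has modulus at least $\prod(1-\theta_i^2/2)\ge1/2$, and argument $\sum\arctan(\frac{a_i}2\tan\theta_i)$. On $[0,1]$ we have $x\le\tan x\le2x$ and $\pi x/4\le\arctan x\le x$. So the argument lies in $[\pi b_j/8,\,b_j]$. Using $\sin x\ge2x/\pi$, we obtain $\E_\mu g_j\ge b_j/8$. Therefore
\begin{equation}\label{eq:shift}
\E_\mu S\ge\frac18\sum_jc_j\min\big(1,\sqrt{w(T_j)}\big).
\end{equation}
Write $\Gamma=\Gamma(\kappa)$.

\emph{Case 1: $\Gamma\ge32\sigma$.} Choose $w$ attaining $\Gamma$, and let $\cA=\{S\ge\Gamma/16\}$. Since $S$ is odd, $\Pr(\cA)\le1/2$. By \eqref{eq:shift} and Chebyshev's inequality, $\mu(\cA)\ge3/4$. The relative entropy of $\mu$ from the uniform law is at most $\sum a_i^2/4\le\kappa/4$. The data-processing inequality gives
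\[
\tfrac34\ln\big(1/\Pr(\cA)\big)\le\kappa/4+\ln2 .
\]
Proposition~\ref{prop:basic} gives $\kappa\ge1024$ in this case, so $\Pr(\cA)\ge e^{-\kappa}=\rho$. Finally, $\E\,d(\xi,\cA)\ge\frac12\E(\Gamma/16-S)=\Gamma/32$.

\emph{Case 2: $\Gamma<32\sigma$.} Choose $w$ attaining $\Gamma(1)=\sigma$. The density $L=\prod_i(1+a_i\xi_i/2)$ of $\mu$ satisfies
\[
\E L^4=\prod_i\big(1+\tfrac32a_i^2+\tfrac1{16}a_i^4\big)\le e^{25/16}<9 .
\]
By \eqref{eq:shift} and H\"older's inequality,
\[
\sigma/8\le\E[SL]\le(\E|S|)^{1/2}(\E S^2)^{1/4}(\E L^4)^{1/4}\le(3\sigma\,\E|S|)^{1/2}.
\]
Hence $\E|S|\ge\sigma/192$. Let $\cA=\{S>0\}\cup\{S=0,\ \xi_1=1\}$, which has probability exactly $1/2$. Then $\E\,d(\xi,\cA)\ge\frac12\E(-S)_+=\frac14\E|S|\ge\sigma/768\ge2^{-15}\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Each attribute will be a tuple of fields. The hidden confounders will let attribute $j$ certify the signs in $T_j$.

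\emph{Common construction.} Attribute $i$ has a sign field $s_i$, whose natural value is a private fair sign $\xi_i$. Fix a large integer $M$. For every pair $(i,j)$ with $i\in T_j\setminus\{j\}$, choose a simple path of confounding edges from $i$ to $j$ inside $T_j$. Suppose it has $m$ edges. Place two independent uniform keys $K_t^{+},K_t^{-}\in\mathbb Z_M$ on its $t$th edge, as exogenous variables shared by the endpoints. Different pairs use independent keys.

For this pair, attribute $i$ has a field with natural value $K_1^{\xi_i}$. The $t$th interior node of the path has fields with natural values $K_{t+1}^{+}-K_t^{+}$ and $K_{t+1}^{-}-K_t^{-}$. The \emph{claim} of a record is the key recorded at $i$ plus the recorded differences for the sign $s_i$. It depends only on attributes before $j$. Without interventions it equals $K_m^{\xi_i}$.

Call $K_m^{-\xi_i}$ the \emph{secret} of the pair. Given $\xi$, the secrets are independent and uniform. They are also independent of all the differences and all the keys $K_t^{\xi_i}$. This holds because a list of $m$ keys is in bijection with its last entry and its $m-1$ successive differences.

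\emph{Part (b).} Give attribute $j$ fields with natural values $K_m^+$ and $K_m^-$, for each pair $(i,j)$. The algorithm accepts if $s\in\cA$ and every claim equals the key recorded at $j$ for the sign $s_i$. Here $\cA$ is the set from Proposition~\ref{prop:far}. The model uses no directed edges, so it is compatible with $G$. Its acceptance rate is $\Pr(\cA)$.

Since the noise is redrawn, the old record carries no information about it. A sequential policy fixes the claim of $(i,j)$ before step $j$, and until then its view is independent of that pair's secret. Given $\xi$, some claim therefore equals its secret with probability at most $n^2/M$. Take $M\ge2n^2$.

Suppose no claim equals its secret and the final record is accepted. If $s_j\ne\xi_j$, the policy acted on $j$. If $s_i\ne\xi_i$ for some $i\in T_j\setminus\{j\}$, it also acted on $j$, since otherwise the check for $(i,j)$ would fail. Its payment is thus at least $d(\xi,s)\ge d(\xi,\cA)$. A guaranteed policy consequently costs at least $\frac12\E\,d(\xi,\cA)\ge2^{-16}\Gamma(\kappa)$.

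\emph{Part (c).} Return to the common construction. Let every attribute also record a copy of the full value of each of its parents in $G$. By the hypothesis on $G$, attribute $j$ can read copies of all fields in $T_j\setminus\{j\}$ along fixed directed paths. From these copies it computes, for each pair $(i,j)$, the sign $s_i$ and the claim. It records one bit, which says whether the claim equals $K_m^{s_i}$. The algorithm accepts if $s\in\cA$, all copies are correct, and all these bits equal one. The acceptance rate is again $\Pr(\cA)$.

Put $B=2\lceil c([n])/\min_jc_j\rceil$. Every round imposes or releases a value, and each release follows a separate payment. So a run with more than $B$ rounds pays at least $c([n])\ge d(\xi,\cA)$.

Condition on $\xi$. Consider a fictitious run in which every comparison with a secret returns false. This run is independent of the secrets, and its first $B$ rounds contain at most $Bn^2$ such comparisons. Take $M\ge2Bn^2$. With probability at least $1/2$, none of those claims equals its secret, and the real run agrees with the fictitious one for these rounds. On this event, either the run takes more than $B$ rounds, or it ends at an accepted record without matching a secret. In the second case the copies are correct, so the argument of part (b) shows that the payment is at least $d(\xi,\cA)$.

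Hence the expected payment given $\xi\notin\cA$ is at least $d(\xi,\cA)/2$. Since the distance vanishes on $\cA$, the cost is at least $\frac12\E\,d(\xi,\cA)\ge2^{-16}\Gamma(\kappa)$.
\end{proof}

\subsection{Trading Rounds for Actions}\label{sec:rounds}

Waiting for the effect of an action takes time. We therefore consider unrestricted policies with at most $R$ rounds and persistent noise. A recommendation in the sense of~\cite{lewis} is the case $R=1$.

\begin{theorem}\label{thm:rounds}
Fix $\alpha\in(1/2,1)$ and $\rho\in(0,1/2]$. Let $b(n,R)$ be the least $b$ such that every unconfounded instance on $n$ attributes has an $R$-round policy with sufficiency at least $\alpha$ that acts on at most $b$ distinct attributes. Then
\[
b(n,R)=\Theta\big(n/R+\sqrt n\big),
\]
with constants depending only on $\alpha$ and $\rho$. The upper bound needs only the order, $\Pr(\mb v)$ and $f$. The lower bound holds even when the model is known.
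\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $\beta=\sqrt{2\kappa}/(1-\alpha)$. If $R<\beta$, set all attributes to an accepted record in one round. Otherwise let $m=\min(n,\lfloor R^2/\beta^2\rfloor)$, and merge consecutive attributes into $m$ blocks of size at most $2n/m$. The blocks are the attributes of an unconfounded model, so Proposition~\ref{prop:reduce} applies with every $T_j$ a singleton.

We use Marton's coupling~\cite{marton}. Let $p_j$ and $q_j$ be the conditional laws of block $j$ under $\Pr$ and $\Pr(\cdot\mid o)$. Keep its natural value $x$ with probability $\min(1,q_j(x)/p_j(x))$. Otherwise set the whole block to a draw from the law proportional to $(q_j-p_j)_+$. The output has law $\Pr(\cdot\mid o)$. By Pinsker's inequality, Cauchy--Schwarz and the chain rule, the expected number of edited blocks is at most $\sqrt{m\kappa/2}$. Given rejection, it is at most $\sqrt{2m\kappa}$.

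Each edit takes one round. Stop if more than $\beta\sqrt m\le R$ edits are needed. By Markov's inequality, the sufficiency is at least $\alpha$. The policy acts on at most $2\beta n/\sqrt m=O(n/R+\sqrt n)$ attributes.

\emph{Lower bound.} Consider $m$ independent fair signs, with $m$ odd. Every binomial point probability is at most $1/\sqrt m$. Hence
\begin{equation}\label{eq:maj}
\Pr(\text{at most $k$ flips can make the majority positive}\mid\text{it is negative})\le2k/\sqrt m .
\end{equation}
Taking independent signs as attributes and their majority as $f$ gives $b(n,R)=\Omega(\sqrt n)$. Now let $m=256R^2+1$. If $m>n$, then $n/R=O(\sqrt n)$ and we are done. Otherwise put $g=\lfloor n/m\rfloor$, and \emph{mark} the positions $g,2g,\dots,mg$.

Attribute $j$ has three fields: a sign, a tag and an echo. The natural sign is a private fair sign $\xi_j$. The natural tag is $Z_j(\mb V_{<j})$, where the exogenous variable $Z_j$ is a uniformly random function into $[M]$ and $M=4Rn$. The natural echo is the tag recorded at $j-1$, and is constant for $j=1$. All $\xi_j$ and $Z_j$ are independent, so the model is unconfounded. The algorithm accepts if the echo at each $j\ge2$ equals the tag at $j-1$, and the marked signs have a positive majority. The acceptance rate is $1/2$.

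Count the original record as round $0$. Call a run \emph{lucky} if, in some round, all of the following hold for some $j\ge2$:
\begin{itemize}
\item attribute $j$ is under intervention and attribute $j-1$ is not;
\item the current values of the first $j-2$ attributes did not occur together in an earlier round;
\item the echo at $j$ is correct.
\end{itemize}
Under the first two conditions, the echo is chosen before the round, and the tag at $j-1$ is an entry of $Z_{j-1}$ that has never been read. Given $\xi$, the run is therefore lucky with probability at most $Rn/M=1/4$.

Fix a run that is not lucky, and let $A$ be the set of attributes ever acted on. We prove the following by induction on $r$. \emph{If the echoes in positions up to $J$ are correct after round $r$, then the positions $i\le J$ whose sign differs from $\xi_i$ are covered by at most $r$ disjoint intervals contained in $A\cap[J]$.}

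This is clear if no attribute in $[J]$ is under intervention, which includes the case $r=0$. Otherwise let $[j,j']$ be the last maximal interval of attributes under intervention within $[J]$. The signs in positions $j'+1,\dots,J$ are natural. If $j=1$, this interval suffices. If $j\ge2$, the sign at $j-1$ is natural. Since the run is not lucky, the first $j-2$ attributes had the same values in some round $r'<r$. Apply the induction hypothesis to $r'$ and $j-2$, and add the interval $[j,j']$.

An interval of $t$ positions contains at most $1+t/g$ marked positions. Suppose $|A|\le Rg$. An accepted final record in a run that is not lucky then differs from $\xi$ in at most $2R$ marked signs. By \eqref{eq:maj}, the sufficiency is at most $4R/\sqrt m+1/4\le1/2<\alpha$. Thus $b(n,R)>Rg\ge n/(514R)$.
\end{proof}

\section{Related Work and Discussion}

\noindent{\bf Causal recourse.} Karimi, Sch\"olkopf and Valera~\cite{karimi21} formulate recourse as an intervention in a known model. Karimi et al.~\cite{karimi20} prove the impossibility result cited in the introduction and propose probabilistic substitutes. \sys~\cite{lewis} supplies our setting and our measure of success. Von K\"ugelgen et al.~\cite{vk} bound the effect of an action under confounding. Zhou and Sun~\cite{zhou} obtain sharp counterfactual bounds from a complete record in unconfounded models. Ple\v cko, Wang and Bareinboim~\cite{plecko} let the noise change between decisions, and Li et al.~\cite{li} treat uncertainty about the diagram. These works evaluate or optimize an intervention fixed in advance. Sequences of recourse actions have also been learned, for example by reinforcement learning~\cite{verma}. We know of no earlier characterization of the cost of guaranteed recourse in terms of the diagram.

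\medskip\noindent{\bf Policies that use natural values.} Such policies are established in causal inference~\cite{young}. Levis et al.~\cite{levis} use optimal transport to choose them so as to narrow bounds under unmeasured confounding. The sets $T_j$ come from the factorization of Tian and Pearl~\cite{tian}. Theorem~\ref{thm:main} shows that these sets also determine a cost.

\medskip\noindent{\bf Online transport and coin flipping.} For singleton sets $T_j$, the editing problem is solved without a logarithmic loss by Marton's coupling~\cite{marton}. Etesami, Mahloujifar and Mahmoody~\cite{emm} give efficient online attacks with the same dependence on $n$ and $\rho$. For a single set containing all steps, Beiglb\"ock and Zona~\cite{bz} prove dimension-free bounds on causal total variation. Step 2 of our gate, which keeps as much unedited mass as possible, uses the principle of their coupling.

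Disjoint sets correspond to parties who speak many times in a coin-flipping protocol. Haitner and Karidi-Heller~\cite{hk} bias any such protocol with about $\sqrt n$ corruptions, up to logarithmic factors. They also use the idea of intervening with small probability and amplifying the perturbation. Efron~\cite{efron} forces any event of probability $\rho$ with $O(\sqrt{n\ln(1/\rho)})$ corruptions. Treating each connected component of the confounding edges as a party would give a recourse policy, but one that pays for a whole component once it touches it. It cannot distinguish the two orders in Example~\ref{ex:star}, whose prices differ by a factor of order $\sqrt n$. The new ingredients in our upper bound are the exact doubling of energy in Proposition~\ref{prop:gate} and the resulting simultaneous control of all nested sets.

\medskip\noindent{\bf Assumptions and limitations.} We assume that attributes are actionable, that a natural value can be seen and then overridden, and that the cost of an action depends only on the attribute. Immutable attributes $\mb K$ at the start of the order can be accommodated. With persistent noise, one begins after them and uses $\Pr(\cdot\mid\mb k)$ and the acceptance rate $\Pr(o\mid\mb k)$, still computing the sets $T_j$ in the full diagram. The upper bound carries over because Proposition~\ref{prop:reduce} is proved conditionally on the history. Non-actionable descendants of actionable attributes are not covered, and can make guaranteed recourse impossible.

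Success is guaranteed for each individual, but the cost is an average. The lower bounds are worst-case statements that use large finite domains, and a particular instance can be much cheaper. The guarantee concerns the algorithm's decision and says nothing about the outcome that the algorithm is meant to predict.

Two questions remain open. We do not know whether the factor $\log n$ in Theorem~\ref{thm:main}(a) can be removed. We also have not determined the price for persistent noise in diagrams that fail the condition of Theorem~\ref{thm:main}(c). The upper bound still holds there, but the old record can reveal later values in advance, and a policy may be able to exploit this.

\end{document}
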